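\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dS}{\mathsf{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Martingale transport with an arbitrary set of maturities]
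{Martingale Optimal Transport in the Skorokhod Space\\ with an Arbitrary Set of Maturities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Dolinsky--Soner duality between martingale optimal transport on c\`adl\`ag paths and pathwise super-replication is extended from finitely many marginals to an arbitrary family of marginals. The payoff is uniformly continuous in the Skorokhod metric, and each hedge uses finitely many maturities and finitely many trades. For one asset, the duality holds for all such payoffs if and only if some continuous martingale has the given marginals. For several assets this condition is necessary but not sufficient. There the duality is proved under a non-degeneracy condition, which is void for finitely many maturities and is satisfied by regular local volatility models.
\end{abstract}

\maketitle

\section{Introduction}

The prices of vanilla options with maturity $t$ determine the law $\mu_t$ of the stock at that date in every pricing model. Martingale optimal transport asks for the largest price of a path dependent option $G$ that is compatible with these laws. Its Kantorovich dual asks for the cheapest portfolio that dominates $G$ on every path. Dolinsky and Soner \cite{DS} proved that the two values agree for c\`adl\`ag paths in any dimension $d$, provided that $G$ is uniformly continuous in the Skorokhod metric and that there are finitely many maturities. In this paper the set $\T\subset(0,T]$ of maturities is arbitrary. The main example is $\T=(0,T]$, where the whole surface of option prices is given.

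The investor picks a finite set $I\subset\T$, buys options $g_t(\Sb_t)$ for $t\in I$, and trades the stock with a strategy $\gamma$ of bounded variation. Let $V(G)$ be the infimum of the cost $\sum_{t\in I}\int g_t\,d\mu_t$ subject to
\begin{equation}\label{e.super}
\sum_{t\in I}g_t(\Sb_t)+\int_0^T\gamma_u(\Sb)\,d\Sb_u\ge G(\Sb)\quad\text{for every path }\Sb .
\end{equation}
Let $\M_\T$ be the set of martingale measures that have the marginal $\mu_t$ at every $t\in\T$. The question is whether
\begin{equation}\label{e.dual}
V(G)=\sup_{\Q\in\M_\T}\E_\Q[G].
\end{equation}

For $d=1$ we answer it completely in Theorem \ref{t.iff}: \eqref{e.dual} holds for all payoffs in our class exactly when $\M_\T$ contains the law of a continuous process. In terms of the data, call prices must be continuous in the maturity and may grow only at strikes in the current support. For every $d$, Theorem \ref{t.main} proves \eqref{e.dual} under a non-degeneracy condition. For instance, it covers lookback options when all marginals are those of a multi-dimensional Black--Scholes model. For $d\ge2$ a continuous model is still necessary, but it is not sufficient, and we do not obtain a characterisation.

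The non-degeneracy condition holds automatically when $\T$ is finite. Hence Theorem \ref{t.main} contains both duality results of \cite{DS}, Theorems 2.9 and 5.2 there. It also weakens the moment of order $p>1$ that the second one requires. A first moment is enough if $|G|\le C(1+|\Sb_T|)$, and an $L\log L$ moment is enough if $|G|\le C(1+\|\Sb\|)$.

The subject goes back to \cite{H,BHP,GHT}. The closest earlier result for infinitely many marginals is due to Guo, Tan and Touzi \cite[Section 3.3]{GTT}. They allow any c\`adl\`ag family of marginals, but require $G$ to be upper semicontinuous in Jakubowski's $S$-topology, so that a compactness argument applies. This excludes the running maximum, and Example \ref{x.lookback} shows that \eqref{e.dual} can indeed fail for it. K\"allblad, Tan and Touzi \cite{KTT} prove a duality for one-dimensional Skorokhod embeddings with all marginals given. There the reward is evaluated on the Brownian path, including the parts that the embedded martingale jumps over. A special class of costs is solved explicitly in \cite{HTT}. Cheridito, Kiiski, Pr\"omel and Soner \cite{CKPS} treat Borel payoffs and general cones of $S$-continuous static options. For this they close the set of terminal gains under iterated lower limits, so their hedges need not be portfolios as in \eqref{e.super}. Finally, Lowther \cite{L} showed that weakly continuous marginals on the line with connected supports are fitted by a continuous martingale, and observed that mass which crosses a hole in the support has to jump; see also \cite{BPS}.

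The proof has two parts. A short version of the discretization and lifting method of \cite{DS} identifies $V(G)$ with the infimum of the transport values over finite sets of maturities. The main difficulty is to pass to the limit in these values. Several large moves of the approximating martingales may collapse into one instant. The payoff sees each of them, while a c\`adl\`ag limit sees only their sum. One cannot simply spread the moves over time, since this changes the marginals. We add instead a small reservoir of paths with the correct marginals. A path that arrives at an intermediate point takes over a trajectory of the reservoir, and the path that was following this trajectory makes the next move in its place. This separates the moves and keeps every marginal exact. A transfer of particles between two populations was used for a different purpose, the construction of fake Brownian motions, in \cite{BLPS}.

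Section \ref{s.main} states the results. Section \ref{s.finite} treats finitely many maturities and Section \ref{s.limit} the passage to the limit. Necessity and two counterexamples are in Section \ref{s.nec}.
\vspace{6pt}

\noindent\textbf{Notation.}
\begin{itemize}
\item $\R_+=(0,\infty)$, $\one=(1,\dots,1)$, $\chi_A$ is the indicator of $A$, and $B(x,r)$ is an open ball. We write $\lambda(f)=\int f\,d\lambda$.
\item $\cC$ is the set of convex Lipschitz functions on $\R^d$. It contains the strictly convex function $\psi(x)=\sqrt{1+|x|^2}$. For $d=1$, $f_q(x)=(x-q)^+$.
\item $\cM_1$ is the set of finite positive measures with a finite first moment, on $\R^d$ or on $[0,T]\times\R^d$. Convergence in $\cM_1$ is tested with continuous functions of linear growth. A measure in $\cM_1(\R^d)$ is determined by its values on $\cC$.
\item $\lambda\preceq\lambda'$ means that $\lambda(f)\le\lambda'(f)$ for all $f\in\cC$. By Strassen's theorem \cite{St}, this holds if and only if $\lambda$ is carried to $\lambda'$ by a probability kernel whose barycentre at each $x$ is $x$. For fixed $\lambda'$, the measures $\lambda\preceq\lambda'$ form a compact subset of $\cM_1$.
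\end{itemize}

\section{Preliminaries and main results}\label{s.main}

As in \cite{DS}, $\D$ is the set of c\`adl\`ag paths $[0,T]\to\R_+^d$ that start at $\one$ and are continuous at $T$. The canonical process is $\Sb$, and $\|\Sb\|=\sup_t|\Sb_t|$.

\subsection{Tradable options and martingale measures}
Fix a set $\T\subset(0,T]$ with $T\in\T$. For $t\in\T$ let $\mu_t$ be a probability measure on $\R_+^d$ with barycentre $\one$, and assume that $\mu_s\preceq\mu_t$ for $s\le t$. Put $\mu_0=\delta_\one$. Let $\cI$ be the family of finite subsets of $\T$ that contain $T$.

For $I\in\cI$ or $I=\T$, let $\M_I$ be the set of probability measures on $\D$ under which $\Sb$ is a martingale and $\Sb_t$ has law $\mu_t$ for all $t\in I$. Let $\M_I^c$ consist of those that are carried by continuous paths. With $\sup\emptyset=-\infty$, set
\[
v_I(G)=\sup_{\Q\in\M_I}\E_\Q[G],\qquad v(G)=v_\T(G).
\]
By Strassen's theorem, $\M_I\ne\emptyset$ for $I\in\cI$.

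\subsection{Admissible portfolios}
If $\gamma$ is left continuous and of bounded variation, then $\int\gamma\,d\Sb$ is defined on every path by integration by parts. For a step function it is the usual finite sum.

\begin{dfn}
A \emph{portfolio} with maturities $I\in\cI$ consists of real-valued $\mu_t$-integrable functions $g_t$, $t\in I$, and an adapted process $\gamma$ with left continuous paths of bounded variation. It is \emph{admissible} if $\int\gamma\,d\Sb$ is a supermartingale under every $\Q\in\M_{\{T\}}$. It is \emph{elementary} if the $g_t$ are continuous and every path of $\gamma$ is a step function with finitely many steps.

Let $V_I(G)$ be the infimum of $\sum_{t\in I}\mu_t(g_t)$ over the admissible portfolios that satisfy \eqref{e.super} on all of $\D$. Let $V_I^e(G)$ be the same infimum over the elementary ones. Set
\[
V(G)=\inf_{I\in\cI}V_I(G),\qquad V^e(G)=\inf_{I\in\cI}V_I^e(G).
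\]
\end{dfn}

These functionals are monotone and subadditive. Taking expectations in \eqref{e.super} gives
\begin{equation}\label{e.weak}
v(G)\le v_I(G)\le V_I(G)\le V_I^e(G),\qquad I\in\cI .
\end{equation}

\subsection{Conditions on the marginals}
Let $F$ be the closure of $\T\cup\{0\}$. The components of $[0,T]\setminus F$ are called \emph{gaps}. We say that the marginals are \emph{continuous} if $t\mapsto\mu_t$ extends from $\T\cup\{0\}$ to a weakly continuous map on $F$. In that case we extend it further to $[0,T]$, affinely on each gap. For $f\in\cC$ the function $t\mapsto\mu_t(f)$ is then continuous and non-decreasing. We denote its Stieltjes measure by $m_f$ and put $m=m_\psi$. These measures have no atoms.

Only their restrictions to $F$ matter, and these do not depend on the interpolation. More precisely, for a non-decreasing right continuous function $\varphi$ on $[0,T]$,
\begin{equation}\label{e.same}
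\begin{gathered}
\text{if $\varphi$ is continuous at every $t\in F$ with $\varphi(t)=\mu_t(f)$,}\\
\text{then $d\varphi=m_f$ on $F$.}
\end{gathered}
\end{equation}
Indeed, the two measures agree on each gap and on $[0,t]$ for $t\in F$.

\begin{dfn}
Condition (N) holds if the marginals are continuous, $\supp\mu_t\supset\R_+^d$ for $m$-almost every $t\in F$, and for every compact $\Theta\subset\R_+^d$ there is a Borel function $c_\Theta:F\to(0,\infty)$ such that
\begin{equation}\label{e.N}
m_f(H)\ge\int_Hc_\Theta\,dm\ \int_\Theta\Delta f\,dx
\end{equation}
for all smooth $f\in\cC$ and all Borel sets $H\subset F$.

Condition (S) holds if $d=1$, the marginals are continuous, and
\[
m_{f_q}\bigl(\{t\in F:\ q\notin\supp\mu_t\}\bigr)=0\quad\text{for every }q\in\R .
\]
\end{dfn}

\begin{exm}
\textbf{1.} If $\T$ is finite, then the marginals are continuous and $m(F)=0$. So (N) holds with no assumption on the $\mu_t$.

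\textbf{2.} Let $\T$ be arbitrary. Suppose that under some $\Q\in\M_\T^c$ we have $d\langle\Sb\rangle_t=\Sigma(t,\Sb_t)\,dt$ and $\Sb_t$ has a density $p(t,\cdot)$. Suppose that $\Sigma$ is continuous and positive definite, and $p$ is continuous and positive, on $(0,T]\times\R_+^d$. By It\^o's formula and \eqref{e.same}, for smooth $f\in\cC$ the measure $m_f$ has the Lebesgue density $\frac12\int\operatorname{tr}(\Sigma D^2f)\,p\,dx$ on $F$. Let $m'$ be this density for $f=\psi$. Then (N) holds with
\[
c_\Theta(t)=\frac{\min_{x\in\Theta}\lambda_{\min}(\Sigma(t,x))\,p(t,x)}{2(1+m'(t))}\quad\text{for almost every }t .
\]

\textbf{3.} If $d=1$, the marginals are continuous and $\supp\mu_t$ is an interval for each $t\in F$, then (S) holds. Indeed, $q\notin\supp\mu_t$ then gives $\mu_t(f_q)=f_q(1)$, that is, $m_{f_q}([0,t])=0$.
\end{exm}

\subsection{The duality on the space $\D$}
Let
\[
\dS(\omega,\omega')=\inf_\lambda\,\sup_t\bigl(|\omega_t-\omega'_{\lambda(t)}|+|\lambda(t)-t|\bigr)
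\]
be the Skorokhod metric, where $\lambda$ runs over the increasing homeomorphisms of $[0,T]$. In order to include Asian options we use the larger metric
\[
\rho(\omega,\omega')=\dS(\omega,\omega')+\int_0^T|\omega_t-\omega'_t|\,dt .
\]

\begin{asm}\label{a.G}
The payoff $G:\D\to\R$ is uniformly continuous for $\rho$ on $\{\|\Sb\|\le R\}$ for every $R$. Moreover $|G|\le C\ell$ for a constant $C$, where either $\ell=1+|\Sb_T|$, or $\ell=1+\|\Sb\|$ and $\int|x|\log(1+|x|)\,d\mu_T<\infty$.
\end{asm}

\begin{thm}\label{t.main}
Suppose that \textup{(N)} or \textup{(S)} holds. Then for every $G$ satisfying Assumption \ref{a.G},
\[
V(G)=V^e(G)=\inf_{I\in\cI}v_I(G)=\sup_{\Q\in\M_\T}\E_\Q[G].
\]
\end{thm}

\begin{proof}
Truncating $G$ at the levels $\pm C(1+R)$ changes it by at most $C\ell\chi_{\{\|\Sb\|>R\}}$. By subadditivity and \eqref{e.weak}, each of the four quantities then changes by at most $CV^e_{\{T\}}(\ell\chi_{\{\|\Sb\|>R\}})$. This tends to zero as $R\to\infty$ by Lemma \ref{l.tail}. So we may assume that $G$ is bounded, and then that $0\le G\le1$. In this case Propositions \ref{p.finite} and \ref{p.limit} give
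\[
V^e(G)\le\inf_{I\in\cI}v_I(G)\le v(G),
\]
and \eqref{e.weak} gives $v(G)\le V(G)\le V^e(G)$.
\end{proof}

\begin{thm}\label{t.iff}
Consider the following statements.
\begin{enumerate}
\item[(a)] $V(G)=v(G)$ for every $G$ satisfying Assumption \ref{a.G}.
\item[(b)] $V(G)=v(G)$ for every bounded $G$ that is Lipschitz for $\dS$.
\item[(c)] $\M_\T^c\ne\emptyset$.
\end{enumerate}
In every dimension, \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)}. If $d=1$, the three statements are equivalent to each other and to \textup{(S)}.
\end{thm}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Proposition \ref{p.nec}. For $d=1$, (c) implies (S) by Lemma \ref{l.S}, and (S) implies (a) by Theorem \ref{t.main}.
\end{proof}

\section{Proof of the duality for finitely many maturities}\label{s.finite}

Conditions (N) and (S) are not used in this section.

\subsection{Large paths}
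The first lemma rests on Hobson's hedge of a one-touch option \cite{H}.

\begin{lem}\label{l.tail}
For $\ell$ as in Assumption \ref{a.G}, $V^e_{\{T\}}(\ell\chi_{\{\|\Sb\|>R\}})\to0$ as $R\to\infty$.
\end{lem}

\begin{proof}
For a coordinate $i$ and $b\ge2$ let $\sigma=\inf\{t:\Sb^i_t>b\}\wedge T$. Then
\begin{equation}\label{e.touch}
\tfrac b2\,\chi_{\{\|\Sb^i\|>b\}}\le(\Sb^i_T-b/2)^+-(\Sb^i_T-\Sb^i_\sigma).
\end{equation}
Put $\Sb^*=\max_i\|\Sb^i\|$, so that $\|\Sb\|\le\sqrt d\,\Sb^*$. We have
\[
(1+|\Sb_T|)\chi_{\{\Sb^*>b\}}\le(1+db)\sum_i\chi_{\{\|\Sb^i\|>b\}}+\sum_i(\Sb^i_T-b)^+ .
\]
By \eqref{e.touch}, the right hand side costs at most a constant times $\sum_i\int(x^i-b/2)^+d\mu_T$. This tends to zero as $b\to\infty$, which settles the first case.

In the second case we use
\[
\Sb^*\chi_{\{\Sb^*>b\}}\le\sum_i\sum_{j\ge0}2^{j+1}b\,\chi_{\{\|\Sb^i\|>2^jb\}}
\]
and hedge each term by \eqref{e.touch}. The static position $4\sum_{i,j}(x^i-2^{j-1}b)^+$ is continuous, is bounded by a constant times $|x|\log(1+|x|)$, and tends to zero as $b\to\infty$. On each path there are finitely many trades. Under $\Q\in\M_{\{T\}}$ the gain is a sum of martingales whose $L^1$ norms are at most $8\int(x^i-2^jb)^+d\mu_T$. These norms are summable, so the gain is a martingale.
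\end{proof}

\subsection{Discretization and stopping times}\label{ss.disc}
From here to the end of Section \ref{s.limit}, $G$ satisfies Assumption \ref{a.G} and $0\le G\le1$. We fix $\zeta>0$ and choose $R,\eps,K,\delta$ in this order.

Take $R>\sqrt d$ with $V^e_{\{T\}}(\chi_{\{\|\Sb\|>R\}})\le\zeta$. Take $\eps\in(0,1)$ such that
\begin{equation}\label{e.eps}
|G(\omega)-G(\omega')|\le\zeta\quad\text{if }\ \|\omega\|,\|\omega'\|\le R+4\ \text{ and }\ \rho(\omega,\omega')\le9(1+T)\eps .
\end{equation}
With $\inf\emptyset=\infty$, define
\[
\tau_0=0,\qquad\tau_{k+1}=\inf\{t\in[\tau_k,T]:\ |\Sb_t-\Sb_{\tau_k}|>3\eps\}.
\]
These are stopping times of the right continuous canonical filtration. They increase strictly while finite, and on each path they are eventually infinite. We have $|\Sb_t-\Sb_{\tau_k}|\le3\eps$ for $\tau_k\le t<\tau_{k+1}$, and $|\Sb_{\tau_{k+1}}-\Sb_{\tau_k}|\ge3\eps$ if $\tau_{k+1}<\infty$.

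\begin{lem}\label{l.bad}
There is an integer $K\ge1$ such that $\cB=\{\|\Sb\|>R\}\cup\{\tau_K<\infty\}$ satisfies $V^e_{\{T\}}(\chi_\cB)\le2\zeta$. In particular, $\Q(\cB)\le2\zeta$ for all $\Q\in\M_{\{T\}}$.
\end{lem}

\begin{proof}
The quantity $\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)$ is non-negative. It is at least some $c>0$ when $|x|,|y|\le R$ and $|x-y|\ge3\eps$. Summing it along the times $\tau_0,\tau_1\wedge T,\dots,\tau_K\wedge T,T$ gives
\[
Kc\,\chi_{\{\|\Sb\|\le R,\ \tau_K<\infty\}}\le\psi(\Sb_T)+\int_0^T\gamma\,d\Sb
\]
with a bounded step process $\gamma$. Choose $K\ge\mu_T(\psi)/(c\zeta)$.
\end{proof}

Finally, take $\delta>0$ with $4\delta(1+2K(R+4))\le\eps$.

A \emph{type} is a sequence $\alpha=((t_1,x_1),\dots,(t_n,x_n))$ with $0\le n<K$, $t_k\in[0,T]$ and $|x_k|\le R$. Put $x_0=\one$. A path $\omega\in\D$ \emph{has type} $\alpha$ if there are times $0=u_0<u_1<\dots<u_n\le T$ such that $|u_k-t_k|\le2\delta$ for $1\le k\le n$ and, with $u_{n+1}=\infty$,
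\[
|\omega_t-x_k|\le4\eps\quad\text{for }t\in[u_k,u_{k+1})\cap[0,T],\quad0\le k\le n .
\]
A path may have many types.

\begin{lem}\label{l.type}
If $\omega$ and $\omega'$ have a common type, then $|G(\omega)-G(\omega')|\le\zeta$.
\end{lem}

\begin{proof}
Both paths have norm at most $R+4$. Let $u_k$ and $u_k'$ be the corresponding times. If $u_n,u_n'<T$, the piecewise linear homeomorphism that sends $u_k$ to $u_k'$ shows that $\dS(\omega,\omega')\le8\eps+4\delta$. If $u_n$ or $u_n'$ equals $T$, we move it slightly to the left. Since the paths are continuous at $T$, the same bound follows in the limit. Outside a set of times of measure at most $4K\delta$ we have $|\omega_t-\omega'_t|\le8\eps$. Therefore
\[
\rho(\omega,\omega')\le8\eps(1+T)+4\delta(1+2K(R+4)),
\]
and \eqref{e.eps} applies.
\end{proof}

\subsection{A time change}\label{ss.time}
Let $\cJ$ be a family of disjoint open subintervals of $(0,T)$ of length at most $\delta$. In each $J=(l,r)\in\cJ$ fix points $l<s_1^J<\dots<s_{K+1}^J<r$. Put $\theta_t=t$ outside these intervals, and for $t\in J$ put
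\[
\theta_t=\begin{cases}
l,&t<s_1^J,\\
(l\vee\tau_k)\wedge r,&s_k^J\le t<s_{k+1}^J,\quad1\le k\le K,\\
r,&t\ge s_{K+1}^J .
\end{cases}
\]
Each $\theta_t$ is a stopping time, and $t\mapsto\theta_t$ is non-decreasing and right continuous. Let $\hat\Sb_t=\Sb_{\theta_t}$. For $0\le k\le K$, put $\hat\tau_k=s_k^J$ if $\tau_k\in(l,r]$ for some $J=(l,r)\in\cJ$, and $\hat\tau_k=\tau_k$ otherwise. On $\{\tau_k<\infty\}$ the definitions give
\begin{equation}\label{e.hat}
|\hat\tau_k-\tau_k|\le\delta,\qquad\theta_{\hat\tau_k}=\tau_k,\qquad\hat\tau_k\le t\iff\tau_k\le\theta_t .
\end{equation}

\subsection{Approximation and lifting}

\begin{prop}\label{p.finite}
For every $I\in\cI$ we have $V_I^e(G)\le v_I(G)$.
\end{prop}

\begin{proof}
\emph{Step 1.} Let $\cJ$ consist of the open intervals of a finite partition of $[0,T]$ that contains $I$ and has mesh at most $\delta$. List all the points $s_k^J$ as $s_1<\dots<s_N$. Put $s_0=0$, $s_{N+1}=\infty$ and $\sigma_j=\theta_{s_j}$ for $j\le N$. For each $t\in I$ there is a deterministic index $j(t)$ with $\sigma_{j(t)}=t$, and we take $j(T)=N$.

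For $x=(x_1,\dots,x_N)$ and $x_0=\one$, let $\Pi(x)$ be the path equal to $x_j$ on $[s_j,s_{j+1})$. Then $\hat\Sb=\Pi(\Sb_{\sigma_1},\dots,\Sb_{\sigma_N})$. The function $\hat G=G\circ\Pi$ is uniformly continuous on bounded sets, so it extends continuously to $\hat\D=([0,\infty)^d)^N$.

\emph{Step 2.} This step is a standard discrete time argument; compare \cite{BHP,CKT}. For a continuous function $f$ of linear growth on $\hat\D$, let $p(f)$ be the infimum of $\sum_{t\in I}\mu_t(g_t)$ over continuous $g_t$ of linear growth and bounded Borel $h_j$ such that
\begin{equation}\label{e.discrete}
\sum_{t\in I}g_t(x_{j(t)})+\sum_{j<N}h_j(x_0,\dots,x_j)\cdot(x_{j+1}-x_j)\ge f(x),\qquad x\in\hat\D .
\end{equation}
Let $e_b(y)=(y^1+\dots+y^d-b)^+$ and $\bar e_b(x)=\sum_{j=1}^Ne_b(x_j)$. For a subgradient $\nabla e_b$ we have $e_b(x_j)\le e_b(x_N)-\nabla e_b(x_j)\cdot(x_N-x_j)$. Hence $p(\bar e_b)\le N\mu_T(e_b)$, and in particular $p<\infty$. Also $p>-\infty$, because a martingale with the given marginals exists. Since $p$ is sublinear, the Hahn--Banach theorem gives a linear functional $L\le p$ with $L(\hat G)=p(\hat G)$. It is positive, and $L(1)=1$.

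Let $f_n\downarrow0$. There is a constant $c$ such that, for all $b\ge1$, we have $f_1\le c\bar e_b$ outside a compact set depending on $b$. By Dini's theorem, $\lim_nL(f_n)\le cN\mu_T(e_b)$, which tends to zero as $b\to\infty$. By the Daniell--Stone theorem, $L$ is integration against a probability measure $P$. Testing $L\le p$ with $\pm g(x_{j(t)})$ and $\pm h(x_0,\dots,x_j)\cdot(x_{j+1}-x_j)$, for bounded continuous $g$ and $h$, shows that $P$ is a martingale law with the given marginals. As $x_N\in\R_+^d$ almost surely, the same holds for every $x_j$. Thus $P\circ\Pi^{-1}\in\M_I$, and $p(\hat G)\le v_I(G)$.

\emph{Step 3.} Suppose that \eqref{e.discrete} holds with $f=\hat G$, and put
\[
\gamma=\sum_{j<N}h_j(\Sb_{\sigma_0},\dots,\Sb_{\sigma_j})\,\chi_{(\sigma_j,\sigma_{j+1}]} .
\]
This process is bounded and left continuous. It is adapted to the canonical filtration, because a position chosen at $\sigma_j$ is held only strictly after $\sigma_j$. So $((g_t),\gamma)$ is admissible and elementary, and it dominates $G(\hat\Sb)$ on every path. Outside $\cB$, by \eqref{e.hat}, both $\Sb$ and $\hat\Sb$ have the type formed by the pairs $(\tau_k,\Sb_{\tau_k})$ with $k\ge1$ and $\tau_k<\infty$. Hence $G(\Sb)\le G(\hat\Sb)+\zeta+\chi_\cB$, and $V_I^e(G)\le v_I(G)+3\zeta$. Since $\zeta$ was arbitrary, the proof is complete.
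\end{proof}

\section{Continuity of the transport value in the set of maturities}\label{s.limit}

This section proves the following result.

\begin{prop}\label{p.limit}
If \textup{(N)} or \textup{(S)} holds, then $\inf_{I\in\cI}v_I(G)\le v(G)$.
\end{prop}

We cut nearly optimal martingales at the times $\tau_k$ and pass to the limit in each piece. We then modify the limiting pieces so that almost all of their mass has positive duration, and glue them together again.

\subsection{Flows}
For a measure $a$ on $[0,T]\times\R^d$ write $a_t=a([0,t]\times\cdot\,)$. Let $o=(0,\one)$.

\begin{dfn}
A \emph{flow} is a triple $(a,\nu,b)$, with $a,b\in\cM_1([0,T]\times\R^d)$ and $\nu_t\in\cM_1(\R^d)$ for $t\in[0,T]$, such that for every $f\in\cC$ the function
\[
\Phi_t(f)=\nu_t(f)+b_t(f)-a_t(f)
\]
is non-negative, non-decreasing and right continuous in $t$.

A \emph{piece} is a quadruple $(s,x,u,W)$. Here $(s,x)\in[0,T]\times\R^d$, $u\in[s,T]\cup\{\infty\}$, and $W:[0,T]\to\R^d$ is c\`adl\`ag with $W_t=x$ for $t<s$ and $W_t=W_T$ for $t\ge u$. A finite measure $P$ on pieces is \emph{fair} if $W$ is a $P$-martingale for the filtration
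\[
\mathcal G_t=\sigma\bigl(s,x,W_r,\chi_{\{u\le r\}}:\ r\le t\bigr)
\]
and $P[W_0\,|\,s,x]=x$. It \emph{realises} $(a,\nu,b)$ if $a$ is the law of $(s,x)$, $\nu_t$ is the law of $W_t$ on $\{s\le t<u\}$, and $b$ is the law of $(u,W_T)$ on $\{u\le T\}$.
\end{dfn}

Laws are not normalised here, and $P[\,\cdot\,]$ denotes the integral. A piece may have $u=s$, in which case it consists of one jump from $x$ to $W_T$. The triple realised by a fair measure is a flow, because
\begin{equation}\label{e.Phi}
\Phi_t(f)=P[f(W_t)-f(x)].
\end{equation}
The converse is a version of Kellerer's theorem \cite{K} with sources and sinks, and without the Markov property. We adapt the usual compactness proof \cite{HR,BHS}.

\begin{lem}\label{l.real}
Every flow is realised by a fair measure.
\end{lem}

\begin{proof}
Let $D\subset(0,T]$ be countable and dense, with $T\in D$, and such that no other point of $D$ is an atom of the time marginal of $a$ or $b$. Let $D_n\uparrow D$ be finite sets containing $T$. Write $D_n=\{r_1<r_2<\dots<r_p\}$, and interpret all measures with index $r_0$ as zero. The definition of a flow gives
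\[
\nu_{r_{i-1}}+(a_{r_i}-a_{r_{i-1}})\ \preceq\ \nu_{r_i}+(b_{r_i}-b_{r_{i-1}}).
\]
Draw $(s,x)$ from $a$. At each time $r_i\ge s$, as long as the piece has not been stopped, move it by a Strassen kernel for this inequality. Then stop it, setting $u=r_i$, with probability equal to the density of $b_{r_i}-b_{r_{i-1}}$ with respect to the right hand side. This defines a fair measure $P^n$. By induction, for $t\in D_n$ the law of $W_t$ is $\nu_t$ on $\{s\le t<u\}$ and $b_t$ on $\{u\le t\}$. In particular $W_T$ has the law $\nu_T+b_T$ for every $n$. So the variables $W_t$ are uniformly integrable, uniformly in $n$.

Along a subsequence, the laws of $(s,x,u,(W_t)_{t\in D})$ converge weakly to a measure $P$, where $\infty$ is an isolated value of $u$. Under $P$, the pair $(s,x)$ has law $a$, and $(u,W_T)$ has law $b$ on $\{u\le T\}$. Hence for $t\in D$ the indicators of $\{s\le t\}$ and $\{u\le t\}$ are continuous $P$-almost everywhere. Together with uniform integrability, this shows that the following properties pass to the limit for times in $D$: the martingale property, the identity $P[W_t\,|\,s,x]=x$, the identities $W_t=x$ on $\{t<s\}$ and $W_t=W_T$ on $\{u\le t\}$, and the formula for $\nu_t$.

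For $t<T$, replace $W_t$ by its right limit along $D$. This limit exists almost everywhere and in $L^1$, and gives a c\`adl\`ag martingale. All the listed properties now hold on $[0,T]$. For the last one we use that $t\mapsto\nu_t(f)$ is right continuous for $f\in\cC$.
\end{proof}

Next we glue pieces. Let $P_1,\dots,P_n$ be fair measures that realise flows $(a^i,\nu^i,b^i)$. Let $e^{ij}$, $i<j$, be measures on $[0,T]\times\R^d$, called \emph{links}, such that
\[
\bar a^j:=a^j-\sum_{i<j}e^{ij}\ge0,\qquad\bar b^i:=b^i-\sum_{j>i}e^{ij}\ge0 .
\]
A finite measure on \emph{chains} of pieces is defined as follows. A chain starts at the index $j$ and the point $(s,x)$ according to $\bar a^j$. On entering an index $i$ at $(s,x)$, it draws a piece $(s^i,x^i,u^i,W^i)$ from $P_i(\,\cdot\,|\,s,x)$. If $u^i=\infty$, the chain ends. Otherwise it enters the index $j>i$ at $(u^i,W^i_T)$ with probability $(de^{ij}/db^i)(u^i,W^i_T)$, and it ends with the remaining probability.

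The \emph{concatenation} of a chain is the piece that takes $(s,x)$ from the first piece and $u$ from the last, and has $W=x+\sum_i(W^i-x^i)$. The sum is over the visited indices. Note that $W=W^i$ on $[s^i,u^i)$.

\begin{lem}\label{l.glue}
On the chains that visit $i$, the piece with index $i$ has law $P_i$. The law of the concatenation is fair and realises $(\sum_i\bar a^i,\sum_i\nu^i,\sum_i\bar b^i)$.
\end{lem}

\begin{proof}
By induction on $j$, the point at which $j$ is entered has law $\bar a^j+\sum_{i<j}e^{ij}=a^j$. This gives the first claim and the formula for the flow.

Let $t<t'$, and let $H$ be a bounded $\mathcal G_t$-measurable function of the concatenation. Consider $H(W^i_{t'}-W^i_t)$ on the chains that visit $i$. It vanishes on $\{u^i\le t\}$. On $\{u^i>t\}$ all later pieces start after $t$, and $u>t$. So, given the earlier pieces, $H\chi_{\{u^i>t\}}$ is a $\mathcal G_t$-measurable function of the piece with index $i$. Since $P_i$ is fair, the integral of $H(W^i_{t'}-W^i_t)$ is zero. Summing over $i$ gives the martingale property. The same conditioning gives $P[W_0\,|\,s,x]=x$.
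\end{proof}

\subsection{Passage to the limit}
Partition $[0,T]\times\{|x|\le R\}$ into finitely many Borel cells $c$. Each cell has a marked point $(t_c,x_c)\in c$ such that $|t-t_c|\le\delta$ and $|x-x_c|\le\eps$ on $c$. Add one more cell $\partial=[0,T]\times\{|x|>R\}$.

A word $\alpha=c_1\dots c_k$ in these cells is \emph{inner} if $0\le k<K$ and no letter equals $\partial$. Let $\cA$ be the finite tree formed by the inner words and their extensions by one letter. The words of $\cA$ that are not inner are its \emph{leaves}. We identify an inner word with the type formed by its marked points, and we put $x_\alpha=x_{c_k}$ and $x_\emptyset=\one$. Let $\Gamma_\alpha$ be the infimum of $G$ over the paths of type $\alpha$, and $\Gamma_\alpha=0$ if there are none.

\begin{lem}\label{l.tree}
Suppose that the marginals are continuous. There are flows $(a^\alpha,\nu^\alpha,b^\alpha)$, $\alpha\in\cA$, with the following properties.
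\begin{enumerate}
\item[(i)] $a^\emptyset=\delta_o$, $b^\alpha=\sum_ca^{\alpha c}$ for inner words, and $b^\alpha=0$ for leaves. The measure $a^{\alpha c}$ is carried by the closure of $c$ and by $[0,T]\times\R_+^d$.
\item[(ii)] Let $\alpha$ be inner. Then $a^\alpha$ is carried by $\{|x-x_\alpha|\le\eps\}$, each $\nu^\alpha_t$ by $\{|x-x_\alpha|\le4\eps\}$, and $b^\alpha$ by $\{|x-x_\alpha|\ge2\eps\}$. The time marginals of $a^\alpha$ and $b^\alpha$ are carried by two sets whose intersection is $F$.
\item[(iii)] Let $\bar\nu_t=\sum_\alpha\nu^\alpha_t$. At every $t\in F$ we have $\bar\nu_t=\mu_t$, and $\bar\nu_\cdot(f)$ is continuous at $t$ for all $f\in\cC$.
\item[(iv)] $\sum_{\alpha\text{ inner}}\Gamma_\alpha\,\nu^\alpha_T(1)\ge\inf_{I\in\cI}v_I(G)-6\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1.} Let $F'$ be a countable dense subset of $F$ that contains $0$, $T$ and the end points of all gaps. Let $F_n'\uparrow F'$ be finite sets containing $0$ and $T$. Since $\T$ is dense in $F\setminus\{0\}$, there is an increasing homeomorphism $\lambda_n$ of $[0,T]$ such that $|\lambda_n(t)-t|\le\delta/n$ and $I_n:=\lambda_n(F_n')\setminus\{0\}$ belongs to $\cI$. Choose $\Q_n'\in\M_{I_n}$ with $\E_{\Q_n'}[G]\ge\inf_Iv_I(G)-1/n$. Let $\Q_n\in\M_{\{T\}}$ be the law of $\Sb\circ\lambda_n$ under $\Q_n'$. Outside $\cB$, the paths $\Sb$ and $\Sb\circ\lambda_n$ have a common type. By Lemmas \ref{l.bad} and \ref{l.type},
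\begin{equation}\label{e.Qn}
\E_{\Q_n}[G]\ge\inf_{I\in\cI}v_I(G)-1/n-3\zeta .
\end{equation}
For $t\in F'$ and large $n$, the law of $\Sb_t$ under $\Q_n$ is $\mu_{\lambda_n(t)}$, which converges to $\mu_t$.

\emph{Step 2.} Split each gap, by removing finitely many points, into intervals of length at most $\delta$. Apply subsection \ref{ss.time} to the family $\cJ$ of all these intervals. When finite, $\hat\tau_k$ takes values in $F^k=F\cup\{s_k^J:J\in\cJ\}$, where $F^0=F$. These sets are closed, and $F^k\cap F^{k+1}=F$.

For $\alpha=c_1\dots c_k\in\cA$ let
\[
E_\alpha=\{\tau_k<\infty,\ (\hat\tau_j,\Sb_{\tau_j})\in c_j\text{ for }1\le j\le k\}.
\]
Put $(\tau',\hat\tau')=(\tau_{k+1},\hat\tau_{k+1})$ if $\alpha$ is inner, and $\tau'=\hat\tau'=\infty$ if it is a leaf. Under $\Q_n$, let
\begin{itemize}
\item $a^{\alpha,n}$ be the law of $(\hat\tau_k,\Sb_{\tau_k})$ on $E_\alpha$,
\item $\nu^{\alpha,n}_t$ be the law of $\hat\Sb_t$ on $E_\alpha\cap\{\hat\tau_k\le t<\hat\tau'\}$,
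\item $b^{\alpha,n}$ be the law of $(\hat\tau',\Sb_{\tau'})$ on $E_\alpha\cap\{\tau'<\infty\}$.
\end{itemize}
By \eqref{e.hat}, the corresponding function $\Phi_t(f)$ equals
\[
\E_{\Q_n}\bigl[\bigl(f(\Sb_{\tau_k\vee(\theta_t\wedge\tau')})-f(\Sb_{\tau_k})\bigr)\chi_{E_\alpha}\bigr].
\]
By optional sampling it is non-negative and non-decreasing. These triples satisfy (i) and (ii), and $\sum_\alpha\nu^{\alpha,n}_t$ is the law of $\hat\Sb_t$. A path outside $\cB$ lies in $E_\alpha\cap\{\tau'=\infty\}$ for exactly one inner word $\alpha$, and it has type $\alpha$. Hence
\begin{equation}\label{e.Gamma}
\E_{\Q_n}[G]\le\sum_{\alpha\text{ inner}}\Gamma_\alpha\,\nu^{\alpha,n}_T(1)+3\zeta .
\end{equation}

\emph{Step 3.} The spatial marginal of each of these measures is bounded above by the law of $\Sb$ at a stopping time, and this law is $\preceq\mu_T$. The measures bounded above by some $\lambda\preceq\mu_T$ form a compact subset of $\cM_1$. By Strassen's theorem they are all carried by $\R_+^d$. So along a subsequence, $a^{\alpha,n}\to a^\alpha$ and $b^{\alpha,n}\to b^\alpha$ for all $\alpha$.

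Let $D\ni T$ be a countable dense set of times, no other point of which is an atom of the time marginals of these limits. Along a further subsequence, $\nu^{\alpha,n}_t\to\tilde\nu^\alpha_t$ for $t\in D$. For $f\in\cC$, the function $\tilde\nu^\alpha_t(f)+b^\alpha_t(f)-a^\alpha_t(f)$ is non-negative and non-decreasing on $D$. By compactness, it follows that $\nu^\alpha_t=\lim_{D\ni r\downarrow t}\tilde\nu^\alpha_r$ exists in $\cM_1$ for $t<T$. Put $\nu^\alpha_T=\tilde\nu^\alpha_T$. Then $(a^\alpha,\nu^\alpha,b^\alpha)$ is a flow. The relations in (i) are linear and the remaining support conditions refer to closed sets, so (i) and (ii) hold. Property (iv) follows from \eqref{e.Qn} and \eqref{e.Gamma}.

To prove (iii), fix $f\in\cC$. The functions $t\mapsto\E_{\Q_n}[f(\hat\Sb_t)]$ are non-decreasing and converge to $\mu_t(f)$ on $F'$. Let $t\in F$ with $t<T$. If $t$ is the left end of a gap, then $t\in F'$ and these functions are constant on a fixed right neighbourhood of $t$. Otherwise $t$ is the limit of a strictly decreasing sequence in $F'$, and we use monotonicity and the continuity of $\mu$. In both cases $\bar\nu_t(f)=\mu_t(f)$. The same argument on the left gives $\bar\nu_{t-}(f)=\mu_t(f)$ for $t\in F\setminus\{0\}$. Finally, $\bar\nu_T=\mu_T$.
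\end{proof}

Write $\Phi^\alpha$ for the function $\Phi$ of the flow with index $\alpha$. By (i), $\sum_\alpha\Phi^\alpha_t(f)=\bar\nu_t(f)-f(\one)$. So (iii) and \eqref{e.same} give
\begin{equation}\label{e.budget}
\Phi^\alpha_0(f)=0\quad\text{and}\quad d\Phi^\alpha(f)\le m_f\ \text{ on }F,\qquad f\in\cC .
\end{equation}

\subsection{Separating simultaneous moves}
Let $\alpha$ be an inner word. A piece is \emph{proper} for $\alpha$ if $u>s$ and $|W_t-x_\alpha|\le4\eps$ for all $t\in[s,u)\cap[0,T]$. The next lemma is the central step of the proof.

\begin{lem}\label{l.delay}
Suppose that \textup{(N)} or \textup{(S)} holds. There is a constant $C_0$ with the following property. For every inner word $\alpha$ and every $\eta\in(0,1)$, the triple
\[
(a^\alpha+2\eta\delta_o,\ \nu^\alpha+2\eta\mu,\ b^\alpha)
\]
is realised by a fair measure under which the pieces that are not proper for $\alpha$ have mass at most $C_0\eta$.
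\end{lem}

\begin{proof}
\emph{Step 1. Pieces of zero duration.} Let $P$ be a fair measure that realises $(a^\alpha,\nu^\alpha,b^\alpha)$. Let $\pi_{s,x}$ be the conditional law of $W_s$ given $(s,x)$. Its barycentre is $x$. Put
\[
Z=\{(s,x):\ s\in F,\ \pi_{s,x}\ne\delta_x\},
\]
and let $\kappa$ be the restriction of $a^\alpha$ to $Z$. By Lemma \ref{l.tree}(ii) and right continuity, almost every piece satisfies $|W_t-x_\alpha|\le4\eps$ on $[s,u)\cap[0,T]$. By the same lemma, almost every piece with $u=s$ has $s\in F$ and $W_s\ne x$. Hence almost every piece that starts outside $Z$ is proper.

By \eqref{e.Phi},
\[
\Phi^\alpha_t(f)=\int_{\{s\le t\}}\bigl(\pi_{s,x}(f)-f(x)\bigr)\,da^\alpha+P[f(W_{t\vee s})-f(W_s)],
\]
and the last term is non-negative and non-decreasing in $t$. So \eqref{e.budget} yields
\begin{equation}\label{e.star}
\int_{\{s\in H\}}\bigl(\pi_{s,x}(f)-f(x)\bigr)\,d\kappa\le m_f(H\cap F)
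\end{equation}
for all $f\in\cC$ and all Borel sets $H\subset[0,T]$. For $f=\psi$ the integrand is strictly positive on $Z$. Therefore the time marginal of $\kappa$ has a finite density $h_0$ with respect to $m$.

\emph{Step 2. A small random displacement.} We construct a Borel probability kernel $\pi'$ with two properties. First, for $\kappa$-almost every $(s,x)$, the measure $\pi'_{s,x}$ has barycentre $x$, is carried by $B(x,\eps)$ and is absolutely continuous with respect to $\mu_s$. Second,
\begin{equation}\label{e.cheap}
\int_{\{s\in H\}}\bigl(\pi'_{s,x}(f)-f(x)\bigr)\,d\kappa\le\eta\,m_f(H)
\end{equation}
for all $f\in\cC$ and all intervals $H\subset[0,T]$.

Fix $w_0,\dots,w_d\in B(0,1/2)$ and $c\in(0,1/2)$ such that any points $w_i'\in B(w_i,c)$ span a simplex with $0$ in its interior. Suppose that $B(x,r)\subset\supp\mu_s$. Then $\mu_s$ charges each of the balls $B(x+rw_i,rc)$, and exactly one convex combination of its normalised restrictions to these balls has barycentre $x$. We call it $\pi'_{s,x}$. It is carried by $B(x,r)$ and is a Borel function of $(s,x,r)$. It remains to choose $r=r(s,x)\in(0,\eps]$.

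\emph{The case} (S). Let $\beta=\beta(s,x)=\pi_{s,x}(f_x)$, which is positive on $Z$. We have
\begin{equation}\label{e.value}
\pi_{s,x}(f_q)-f_q(x)\ge\beta-|q-x|,\qquad q\in\R .
\end{equation}
This is immediate for $q\ge x$, and follows from put-call parity for $q<x$. Apply \eqref{e.star} with $f=f_q$ and $H=\{t\in F:q\notin\supp\mu_t\}$, for each rational $q$. By (S) the right hand side is zero. So for $\kappa$-almost every $(s,x)$, all rationals in $B(x,\beta)$ lie in $\supp\mu_s$, and hence $B(x,\beta)\subset\supp\mu_s$.

Take $r=\min(\eps,\eta\beta/2)$. The quantity $\pi'_{s,x}(f_q)-f_q(x)$ vanishes if $|q-x|\ge r$, and is at most $r$ otherwise. By \eqref{e.value}, the inequality
\[
\pi'_{s,x}(f)-f(x)\le\eta\bigl(\pi_{s,x}(f)-f(x)\bigr)
\]
therefore holds for $f=f_q$ and every $q$. Integrating against $f''(dq)$ extends it to all $f\in\cC$. Now \eqref{e.cheap} follows from \eqref{e.star}.

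\emph{The case} (N). For $\kappa$-almost every $(s,x)$ we have $x\in\R_+^d\subset\supp\mu_s$. Put $\varrho=\frac12\min_ix^i$ and $B=B(x,\varrho)$. We claim that for $r\le\varrho/2$ and smooth $f\in\cC$,
\begin{equation}\label{e.laplace}
\pi'_{s,x}(f)-f(x)\le C_d\,r\varrho^{1-d}\int_B\Delta f\,dy ,
\end{equation}
where $C_d$ depends only on $d$. After subtracting the tangent plane at $x$, we may assume that $f\ge0=f(x)$. By convexity, the outer normal derivative of $f$ on $\partial B$ is at least $f/\varrho$. Hence $\int_{\partial B}f\le\varrho\int_B\Delta f$. As $f$ is subharmonic, the Poisson formula bounds it on $B(x,\varrho/2)$ by a constant times $\varrho^{1-d}\int_{\partial B}f$. By convexity again, $\sup_{B(x,r)}f\le(2r/\varrho)\sup_{B(x,\varrho/2)}f$. This proves \eqref{e.laplace}.

Let $\Theta_j=[1/j,j]^d$, and let $j(x)$ be the first index with $B\subset\Theta_j$. Choose a Borel function $r$ with $0<r\le\min(\eps,\varrho/2)$ and
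\[
C_d\,r\varrho^{1-d}\,h_0(s)\le\eta\,c_{\Theta_{j(x)}}(s).
\]
Disintegrate $\kappa$ with respect to time. For smooth $f\in\cC$, the left hand side of \eqref{e.cheap} is then at most
\[
\eta\int_{H\cap F}\sup_j\Bigl(c_{\Theta_j}(s)\int_{\Theta_j}\Delta f\,dy\Bigr)\,m(ds).
\]
This is at most $\eta\,m_f(H)$, because \eqref{e.N} holds for each $j$ on all Borel subsets of $F$. Every $f\in\cC$ is a uniform limit of smooth elements of $\cC$, so \eqref{e.cheap} holds in general.

In both cases, let $\kappa'$ be the law of $(s,y)$ under $\kappa(ds,dx)\,\pi'_{s,x}(dy)$. Let $P_1$ be the law of the piece with $u=s$ that jumps from $x$ to $y$. It is fair and realises $(\kappa,0,\kappa')$.

\emph{Step 3. Waiting in the reservoir.} By Steps 1 and 2, there is a Borel function $h\ge0$ such that $\kappa'(dt,dy)=h(t,y)\,\mu_t(dy)\,m(dt)$. Lemma \ref{l.real}, applied to the flow $(\delta_o,\mu,0)$, gives a c\`adl\`ag martingale $X$ with marginals $\mu_t$ for all $t\in[0,T]$. The process
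\[
A_t=\int_0^th(r,X_r)\,m(dr)
\]
is adapted and integrable. It is continuous because $m$ has no atoms. Let $U$ be uniform on $(0,1)$, independent of $X$ and known at time zero. Define
\[
\sigma_0=0,\qquad\sigma_j=\inf\{t\in[0,T]:\ A_t\ge\eta(j-U)\},\quad j\ge1 .
\]
By the continuity of $A$, these stopping times increase strictly while finite. For a Borel function $\phi\ge0$, integrating first in $U$ and then changing variables gives
\begin{equation}\label{e.palm}
\eta\,\E\sum_{j\ge1}\phi(\sigma_j,X_{\sigma_j})\chi_{\{\sigma_j<\infty\}}=\E\int_0^T\phi(t,X_t)\,dA_t=\kappa'(\phi).
\end{equation}
For $j\ge0$, consider on $\{\sigma_j<\infty\}$ the piece
\[
\bigl(\sigma_j,\ X_{\sigma_j},\ \sigma_{j+1},\ (X_{\sigma_j\vee(t\wedge\sigma_{j+1})})_{t\in[0,T]}\bigr).
\]
Let $P_2$ be $\eta$ times the sum over $j$ of the laws of these pieces. The intervals $[\sigma_j,\sigma_{j+1})$ partition $[0,T]$. So by \eqref{e.palm}, $P_2$ is finite and realises
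\[
(\kappa'+\eta\delta_o,\ \eta\mu,\ \kappa').
\]
It is fair by optional sampling, and its pieces have $u>s$.

\emph{Step 4. Undoing the displacement.} For the triple $(\kappa'+\eta\delta_o,\ \eta\mu,\ \kappa)$ we have
\[
\Phi_t(f)=\eta\,m_f([0,t])-\int_{\{s\le t\}}\bigl(\pi'_{s,x}(f)-f(x)\bigr)\,d\kappa .
\]
By \eqref{e.cheap}, this triple is a flow. Let $P_3$ be a fair measure that realises it.

\emph{Step 5. Gluing.} Apply Lemma \ref{l.glue} to $P_1,P_2,P_3$ and $P_4=P$, with the links $e^{12}=e^{23}=\kappa'$ and $e^{34}=\kappa$. All other links are zero. The starting measures are $\kappa$, $\eta\delta_o$, $\eta\delta_o$ and $a^\alpha-\kappa$. The concatenation realises $(a^\alpha+2\eta\delta_o,\nu^\alpha+2\eta\mu,b^\alpha)$.

The chains that start at the index $4$ start outside $Z$, so they are proper by Step 1. Those that start at $2$ or $3$ have total mass $2\eta$. A chain that starts at $1$ visits $2$, and hence has positive duration. It is proper unless its piece with index $2$ or $3$ leaves the set $\{|y-x_\alpha|\le4\eps\}$. The function $f(y)=(|y-x_\alpha|-2\eps)^+$ belongs to $\cC$ and vanishes almost everywhere for $\kappa$ and $\kappa'$. So Doob's inequality gives, for $i=2,3$,
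\[
P_i\Bigl(\sup_tf(W_t)>2\eps\Bigr)\le\frac{P_i[f(W_T)]}{2\eps}=\frac{\eta\,\mu_T(f)}{2\eps}.
\]
The lemma follows with $C_0=2+(\mu_T(\psi)+R)/\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{p.limit} completed}
Let $N$ be the number of inner words, and let $\eta\in(0,1)$. For each inner word take the fair measure of Lemma \ref{l.delay}. For each leaf take any fair measure that realises its flow. Order $\cA$ by length, and apply Lemma \ref{l.glue} with the links $e^{\alpha,\alpha c}=a^{\alpha c}$. By Lemma \ref{l.tree}(i), the concatenation realises
\[
\bigl((1+2N\eta)\delta_o,\ \bar\nu+2N\eta\mu,\ 0\bigr).
\]
Let $\Q$ be the law of its path $W$, divided by $1+2N\eta$. This is a martingale law, and by Lemma \ref{l.tree}(iii) its marginal at every $t\in F$ is $\mu_t$. In particular $W_0=\one$. Also, $\psi(W_{T-})$ and $\psi(W_T)$ have the same mean, so $W_{T-}=W_T$ by strict convexity. Since $W_T\in\R_+^d$, the martingale $W$ stays in $\R_+^d$. Hence $\Q\in\M_\T$.

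The chains that end at an inner word $\alpha$ have mass at least $\nu^\alpha_T(1)$. Discard the chains that do not start at the empty word, and those that contain a piece at an inner word which is not proper for that word. The discarded mass is at most $(2+C_0)N\eta$. A remaining chain that ends at an inner word $\alpha=c_1\dots c_k$ visits all initial segments of $\alpha$, at strictly increasing times. It enters $c_1\dots c_j$ within $\delta$ of the time $t_{c_j}$, and stays within $4\eps$ of $x_{c_j}$ until it leaves. So its path has type $\alpha$. Since $0\le G\le1$,
\[
(1+2N\eta)\,\E_\Q[G]\ge\sum_{\alpha\text{ inner}}\Gamma_\alpha\,\nu^\alpha_T(1)-(2+C_0)N\eta .
\]
Let $\eta\downarrow0$ and use Lemma \ref{l.tree}(iv). We obtain $v(G)\ge\inf_Iv_I(G)-6\zeta$, and $\zeta$ was arbitrary. \qed

\section{Necessity}\label{s.nec}

In this section nothing is assumed about the marginals beyond the setting of Section \ref{s.main}, and the constants of subsection \ref{ss.disc} are no longer fixed.

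\subsection{Duality yields a continuous model}
For $L>0$ put
\[
w_L(\omega)=1\wedge\sup_{s,t}\bigl(|\omega_s-\omega_t|-L|s-t|\bigr),\qquad
w_\infty(\omega)=1\wedge\sup_t|\omega_t-\omega_{t-}| .
\]
These functions take values in $[0,1]$ and are Lipschitz for $\dS$. Moreover $w_L\downarrow w_\infty$ as $L\to\infty$, and
\begin{equation}\label{e.wL}
|w_L(\omega)-w_L(\omega')|\le2\,(1\wedge\|\omega-\omega'\|).
\end{equation}

\begin{lem}\label{l.interp}
For $I\in\cI$ the set $\M_I^c$ is not empty. Moreover, for every $\eps\in(0,1)$ there is $\beta>0$, independent of $I$, with the following property. If $\Q\in\M_I$ and $\E_\Q[w_\infty]<\beta$, then there are processes $Y,Y'$ on a common probability space such that $Y$ has law $\Q$, the law of $Y'$ belongs to $\M_I^c$, and $\E[1\wedge\|Y-Y'\|]\le4\eps$.
\end{lem}

\begin{proof}
Let $\Q\in\M_I$, and let $0=t_0<\dots<t_n=T$ be a grid that contains $I$. On Wiener space, construct variables $Y_{t_j}$ with the joint law of the $\Sb_{t_j}$. To do so, use the Brownian increment over $[t_j,t_{j+1}]$ to sample $Y_{t_{j+1}}$ from its conditional law given the previous values. Let $Y'$ be the martingale of the Brownian filtration with terminal value $Y_T$. It is continuous and $Y'_{t_j}=Y_{t_j}$, so its law belongs to $\M_I^c$. On an extension of the space, complete $(Y_{t_j})$ to a process $Y$ with law $\Q$.

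Let $O=\max_j\sup_{t\in[t_j,t_{j+1}]}|Y_t-Y_{t_j}|$. If $\E_\Q[w_\infty]<\beta$, then $\E[1\wedge O]<\beta$ for a sufficiently fine grid. For $t\in(t_j,t_{j+1}]$ write $\underline t=t_j$ and $\overline t=t_{j+1}$. Let $\sigma$ be the first time at which $|Y'_t-Y'_{\underline t}|=\eps$. Put $\xi=|Y'_{\overline\sigma}-Y'_{\underline\sigma}|$ on $\{\sigma\le T\}$, and $\xi=0$ elsewhere. Optional sampling gives
\[
\eps\,\Pb(\sigma\le T)\le\E[\xi].
\]
We have $\xi\le O$, and also $\xi\le1+|Y'_\sigma|+|Y'_{\overline\sigma}|$ on $\{\sigma\le T\}$. The law of $Y'$ at any stopping time is $\preceq\mu_T$. So $\xi$ belongs to a uniformly integrable family that depends only on $\mu_T$. Hence for small $\beta$, depending only on $\eps$ and $\mu_T$, we have $\E[\xi]\le\eps^2$ and $\Pb(O>\eps)\le\eps$. Then $\|Y-Y'\|\le2\eps$ with probability at least $1-2\eps$.
\end{proof}

A limit of martingales with small jumps may have large jumps. We therefore use the duality repeatedly, to build a modulus of continuity one scale at a time.

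\begin{prop}\label{p.nec}
If $V(G)=v(G)$ for every bounded $G$ that is Lipschitz for $\dS$, then $\M_\T^c\ne\emptyset$.
\end{prop}

\begin{proof}
We choose $L_1,L_2,\dots$ so that the functions $H_k=\sum_{j=1}^k2^jw_{L_j}$ satisfy
\[
c_k:=\sup_{I\in\cI}\ \inf_{\Q\in\M_I^c}\E_\Q[H_k]<1 .
\]
For $k=0$ we have $H_0=0$ and $c_0=0$. Suppose that $c_k<1$. Fix $c'\in(c_k,1)$, and fix $\eps\in(0,1)$ with $c'+2^{k+6}\eps<1$. Let $\beta\le\eps$ be as in Lemma \ref{l.interp}, and consider $G=-H_k-w_\infty/\beta$. By the hypothesis and \eqref{e.weak},
\[
v(G)=V(G)\ge\inf_{I\in\cI}v_I(G)\ge-c_k .
\]
So there is $\Q\in\M_\T$ with $\E_\Q[H_k]<c'$ and $\E_\Q[w_\infty]<\beta$. Choose $L_{k+1}$ such that $\E_\Q[w_{L_{k+1}}]<\beta$. This one measure $\Q$ belongs to every $\M_I$. Lemma \ref{l.interp} and \eqref{e.wL} therefore give
\[
c_{k+1}\le c'+2^{k+1}\beta+2^{k+3}\cdot4\eps<1 .
\]

Now take increasing sets $I_k\in\cI$ such that $\{(t,\mu_t):t\in\bigcup_kI_k\}$ is dense in $\{(t,\mu_t):t\in\T\}$. Take $\Q_k\in\M_{I_k}^c$ with $\E_{\Q_k}[H_k]<1$. Then $\E_{\Q_k}[w_{L_j}]\le2^{-j}$ for $k\ge j$, so the sequence $(\Q_k)$ is tight on the space of continuous paths. By uniform integrability, any limit point is a martingale law. It has the marginal $\mu_t$ for $t\in\bigcup_kI_k$, and hence, by the continuity of its paths, for all $t\in\T$. Its paths stay in $\R_+^d$ because the terminal value does. Thus it belongs to $\M_\T^c$.
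\end{proof}

\begin{lem}\label{l.S}
If $d=1$ and $\M_\T^c\ne\emptyset$, then \textup{(S)} holds.
\end{lem}

\begin{proof}
Let $\Q\in\M_\T^c$, and let $\lambda_t$ be the law of $\Sb_t$ under $\Q$. Then $t\mapsto\lambda_t$ is weakly continuous. So the marginals are continuous, and $\lambda_t=\mu_t$ on $F$. For an open interval $U$ with rational end points, let $N_U=\{t:\lambda_t(U)=0\}$. Almost surely, $\Sb_t\notin U$ for all $t$ in a countable dense subset of $N_U$, and by continuity for all $t\in N_U$. Hence, almost surely, $\Sb_t\in\supp\lambda_t$ for all $t$.

Let $L^q$ be the local time of $\Sb$ at $q$. Tanaka's formula and localisation give $\lambda_t(f_q)=f_q(1)+\frac12\E_\Q[L_t^q]$. The measure $dL^q$ is carried by $\{t:\Sb_t=q\}$, so it does not charge $\{t:q\notin\supp\lambda_t\}$. Now (S) follows from \eqref{e.same}.
\end{proof}

\subsection{Two counterexamples}
In both examples $T=1$ and $\T=(0,1]$.

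\begin{exm}\label{x.lookback}
Without (S), the duality can fail for the plain lookback option. Let $d=1$, $G=\sup_t\Sb_t$ and
\[
\mu_t=(1-t)\,\delta_1+\tfrac t2\,(\delta_{1/2}+\delta_{3/2}).
\]
Under any $\Q\in\M_\T$ the stock takes only these three values and is absorbed at the outer two. So $v(G)=5/4$. Under any $\Q\in\M_I^c$, optional stopping gives $\Q(G\ge y)=1/(2y-1)$ for $1\le y\le3/2$. Hence
\[
V(G)\ge1+\tfrac12\log2>\tfrac54 .
\]
\end{exm}

\begin{exm}
For $d=2$, statement (c) of Theorem \ref{t.iff} does not imply (b). Let $Y$ be a Brownian motion started at $1$ and stopped on leaving $(1/2,3/2)$. Let $\lambda_t$ be the average of the law of $Y_t$ and the measure $\mu_t$ of Example \ref{x.lookback}. For $t>0$ its support is $[1/2,3/2]$, so (S) holds. By Theorem \ref{t.iff} there is a continuous martingale $M$ with marginals $\lambda_t$.

Let $\iota$ be uniform on $\{1,2\}$ and independent of $M$ and $Y$, and let $e_1,e_2$ be the unit vectors. Take as data the marginals of the continuous martingale $\one+(M-1)e_\iota$, and let
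\[
G=1\wedge\sup_t\,\min_{i=1,2}|\Sb^i_t-1| .
\]
Every measure in $\M_\T$ is carried by paths in the two coordinate lines through $\one$. So $v(G)=0$.

For $I\in\cI$, consider the following martingale. With probability $1/2$ it equals $\one+(Y-1)e_\iota$. Otherwise, select one of the intervals into which $I$ divides $[0,1]$, with probability equal to its length. The process stays at $\one$ up to this interval, makes two jumps in its interior, and is constant afterwards. The first jump goes to $\one\pm(e_1+e_2)/4$, with a fair sign. The second goes to $\one\pm e_\iota/2$, with the same sign. The law of this process belongs to $\M_I$ and gives $G$ the mean $1/8$. Hence $V(G)\ge1/8>v(G)$.
\end{exm}

\end{document}
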